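# One Quarter Is the Exact Instrument Strength for Counterfactual Identifiability of Bijective Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument has *variability* $c$ if the matrix of treatment probabilities, given the instrument and the hidden noise, always has absolute determinant at least $c$. Nasr-Esfahany, Alizadeh and Shah (2023) state that any $c>0$ identifies the counterfactuals of a monotone bijective mechanism. We show that this fails for three or more treatments, and that the exact threshold is $1/4$ for every such number of treatments. At $1/4$, two smooth additive-noise models with opposite treatment effects produce the same data. Above $1/4$, counterfactual error is at most an absolute constant times the dependence between the instrument and the recovered noise. The minimax error with $N$ samples per arm therefore jumps. It has order $N^{-1/2}$ uniformly over $c>1/4$, and is at least $3/16$ at $c=1/4$, even among identifiable models.

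## 1 Introduction

*And yet it moves. (attributed to Galileo)*

A counterfactual query asks what would have happened to an observed unit under another treatment. A *bijective generation mechanism* (BGM) answers it by recovering the unit's noise from its outcome and reusing that noise. The difficulty is to learn the mechanism when the treatment itself depends on the noise.

Nasr-Esfahany et al. (2023, Thm. 5.2) address this with an instrumental variable (IV). They take an instrument $I$ and a treatment $X$ with $n$ values each, and an outcome that is monotone in a scalar noise $U$. Their main condition is

$$|\det M(u)|\ge c>0\ \text{ for all }u,\qquad M_{ix}(u)=P(X=x\mid U=u,\ I=i). \tag{1}$$

Their theorem, which we call the *IV theorem*, concludes that all counterfactuals are identifiable. The condition is attractive because it concerns one noise value at a time and assumes nothing about the direction in which the instrument moves the treatment.

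In this paper, we find the best possible theorem of this form. For $n\ge3$, the conclusion fails for every $c\le1/4$ (§5.1). The matrix $M(u)$ can keep rotating as $u$ varies without losing determinant, and the rotation can hide even the sign of a constant treatment effect. For $c>1/4$ such rotation is impossible, and the conclusion holds for every $n$ with no differentiability assumption (§5.2).

A condition on one tail of the noise restores identifiability for small $c$ (§5.3). It does not restore uniform learnability: we show that the minimax error is discontinuous at $c=1/4$ (§6).

## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$, $e_k$ for a unit vector and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. A *stochastic* matrix is nonnegative with unit row sums. $M[S]$ is the principal submatrix indexed by $S$, and $M(i,S)=\sum_{x\in S}M_{ix}$. *Smooth* means $C^\infty$.

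**Monotone BGMs:** A monotone BGM is a function $f:[n]\times\mathbb R\to\mathbb R$ such that each $f(x,\cdot)$ is an increasing bijection. Its inverse in the second argument is $f^{-1}(x,\cdot)$. Other open ranges can be mapped onto $\mathbb R$, and decreasing mechanisms are handled by replacing $U$ with $-U$.

**Counterfactuals:** Suppose a unit has treatment $x$ and outcome $v$. Abduction, action and prediction (Pearl, 2009, Ch. 7) give its outcome under treatment $y$ as
$$T_{x\to y}(v)=f\big(y,f^{-1}(x,v)\big).$$
Two BGMs $f,\hat f$ are *equivalent* if these maps coincide, that is, if $f^{-1}(x,\hat f(x,t))$ does not depend on $x$.

## 3 Related Work

**Identification of BGMs:** Condition (1) and the notion of equivalence come from Nasr-Esfahany et al. (2023), who leave finite-sample analysis and weaker differentiability assumptions as future work. Our examples do not affect their Markovian and backdoor theorems. For vector outcomes, Braun et al. (2026) describe identified sets through symmetry groups, and Kono (2026) studies identification with instruments. We study global identification with a scalar outcome.

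**IV Quantile Models:** A monotone BGM with an instrument is the rank-invariant model of Chernozhukov and Hansen (2005; 2013). They obtain local identification from a nonsingular Jacobian at the truth, and global identification from rank conditions imposed throughout a region of candidate solutions. Vuong and Xu (2017) identify counterfactual maps for binary treatments under monotone selection, and Feng et al. (2020) estimate them. Fusejima (2022) extends that approach to several treatments, under monotonicity inequalities that imply full rank throughout the region.

Condition (1) controls the Jacobian only at the truth, although it does so at every quantile. Our positive result assumes no monotone selection and covers models whose Jacobian is singular elsewhere (Appendix A.4.1).

**Related Techniques:** The gap between a nonsingular Jacobian and global injectivity is classical (Gale and Nikaido, 1965). Mond et al. (2003) study connected components of spaces of simplices that arise from hidden-variable models. We likewise use connected components, here of the stochastic matrices with large determinant. Our estimation lower bound is a two-point argument (Tsybakov, 2009, Ch. 2). It uses the closeness of identified and unidentified models in total variation, as Canay et al. (2013) do for testing.

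## 4 Problem Formulation

A *model* consists of an instrument $I\in[n]$, a treatment $X\in[n]$, a noise $U\in\mathbb R$ and an outcome $V=f(X,U)$, such that:

1. (IV) $I$ is independent of $U$ and takes every value with positive probability.
2. (Monotonicity) $f$ is a monotone BGM.
3. (Continuity) The CDF $F$ of $U$ is continuous and strictly increasing, and $M(u)$ is continuous.

We call the values of $I$ *arms*. A model is *identifiable* if every model with the same $P_{I,X,V}$ has an equivalent BGM.

A model is *smooth* if $f$, $f^{-1}$ and $M$ are smooth and $U$ has a smooth positive density. A smooth model satisfying (1) meets every hypothesis of the IV theorem. In particular, its positivity condition $P_{U,X}(u,x)>0$ holds because an invertible matrix has no zero column.

**Counterfactual Error:** Let $F_y$ be the CDF of $f(y,U)$. For a candidate monotone BGM $\hat f$ with counterfactual maps $\hat T$, set
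$$\operatorname{err}(\hat f)=\sup_{x,y,v}\big|F_y(\hat T_{x\to y}(v))-F_y(T_{x\to y}(v))\big|.$$
This is the worst error over all queries, measured in quantiles. It lies in $[0,1]$ and vanishes exactly when $\hat f$ and $f$ are equivalent.

**Imbalance:** The candidate recovers the noise as $\hat U=\hat f^{-1}(X,V)$. Set
$$\operatorname{imb}(\hat f)=\sup_{i,j,t}\big|P(\hat U\le t\mid I=i)-P(\hat U\le t\mid I=j)\big|.$$
This quantity is observable. It vanishes for the BGM of every model that produces $P_{I,X,V}$.

## 5 Identifiability

We first construct the examples and then state the matching positive result. Appendix A contains the proofs.

### 5.1 Variability at Most One Quarter

Let $\theta=(-\tfrac12,0,\tfrac12,0,\dots,0)\in\mathbb R^n$ and $f^\pm(x,u)=u\pm\theta_x$. Switching from treatment 1 to treatment 3 raises every unit's outcome by one under $f^+$, and lowers it by one under $f^-$.

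**Theorem 5.1.** *Let $n\ge3$, $0<c\le1/4$ and $\delta>0$. There are two smooth models with mechanisms $f^+$ and $f^-$ such that:*

1. *(Same data) They have the same $P_{I,X,V}$ and the same noise distribution.*
2. *(Variability) Both have $|\det M(u)|=c$ for every $u$.*
3. *(Disagreement) Under the model with mechanism $f^+$, we have $\operatorname{err}(f^-)>1-c-\delta$.*

At $c=1/4$, the two answers to one query can thus be almost 75 percentiles apart. No learning criterion that depends only on the fitted distribution can choose between them.

For $n=3$, the construction starts from a noise density $\rho$ and a curve $H:\mathbb R\to[0,\infty)^3$. The first model has the three columns

$$M^+(u)=\frac1{\rho(u)}\Big[\,H(u),\ \ \rho(u)\mathbf 1-H(u)-H(u+1),\ \ H(u+1)\,\Big]. \tag{2}$$

In arm $i$, the densities of $(X,V)$ at $(1,v)$ and at $(3,v)$ both equal $H_i(v+\frac12)$. Exchanging the labels 1 and 3 therefore reverses the effect and leaves the data unchanged. The work lies in choosing $H$ so that the determinant stays large. Strictly below the threshold, there is a closed form.

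**Proposition 5.2.** *Let $\rho$ be any smooth positive density with $|(\log\rho)'|\le L$, and put*
$$H_i(u)=\frac{e^{-L}\rho(u)}3\Big(1+\cos\frac{2\pi(u-i)}3\Big),\qquad i\in[3].$$
*Then (2) yields two smooth models with mechanisms $f^\pm$, the same $P_{I,X,V}$, and $|\det M(u)|\ge e^{-3L}/4$.*

Logistic noise with scale $\sigma$ has $L=1/\sigma$. A linear model with logistic noise therefore already contradicts the IV theorem.

The published proof starts at quantile zero, where all mechanisms agree, and propagates the agreement upward. It evaluates $M$ at that endpoint, but the hypotheses do not give $M(u)$ a limit as $u\to-\infty$. In our examples there is none.

### 5.2 Variability Above One Quarter

**Theorem 5.3.** *Let $n\ge2$, and suppose a model has $|\det M(u)|>1/4$ for every $u$. Then:*

1. *(Stability) Every monotone BGM $\hat f$ satisfies $\operatorname{err}(\hat f)\le160\operatorname{imb}(\hat f)$.*
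2. *(Identifiability) The model is identifiable.*

The competing model need not satisfy any variability condition. The constant depends neither on $n$ nor on how close the determinant comes to $1/4$.

The threshold has a simple source. Call a stochastic matrix *aligned* if
$$M_{ii}+M_{jj}>1\qquad\text{for all }i\ne j.$$
We show that a stochastic matrix with $|\det M|>1/4$ is aligned after its rows are reordered, and that aligned matrices satisfy $0<\det M\le M_{ii}M_{jj}$. A continuous path can lose alignment only where some $M_{ii}+M_{jj}=1$, and there the determinant is at most $1/4$. Hence a single pairing of arms with treatments works for all noise values. This pairing gives identifiability. The uniform constant takes a further argument that compares different quantiles.

For $n=2$, any $c>0$ suffices and $\operatorname{err}\le\operatorname{imb}/c$ (Appendix A.4). The threshold first appears with the third treatment.

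### 5.3 Conditions on the Tail

The propagation idea of Nasr-Esfahany et al. is valid once it has a starting point.

**Proposition 5.4.** *A model satisfying (1) for some $c>0$ is identifiable if either of the following holds:*

1. *(Limit) $M(u)$ converges as $u\to-\infty$.*
2. *(Light tail) $M$ is uniformly continuous, and $F(u-b)/F(u)\to0$ as $u\to-\infty$ for every $b>0$.*

Gaussian noise with Lipschitz $M$ satisfies the second condition. Gaussian noise cannot be replaced by logistic noise here, since $M$ is Lipschitz in Proposition 5.2.

## 6 Learning the BGM from Samples

Suppose we observe $N$ independent samples of $(X,V)$ in each arm. Let $\mathbb M_n(c)$ be the class of *identifiable* models that satisfy (1), and let
$$R_N(c)=\inf_{\hat f}\ \sup_{\mathbb M_n(c)}\ \mathbb E\operatorname{err}(\hat f),$$
where the infimum is over estimators that return a monotone BGM.

**Theorem 6.1.** *There is an absolute constant $C$ such that, for all $n\ge3$ and $N\ge1$:*

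1. *(Above the threshold) If $1/4<c\le1$, then $\dfrac1{24\sqrt N}\le R_N(c)\le C\sqrt{\dfrac nN}$.*
2. *(At or below the threshold) If $0<c\le1/4$, then $R_N(c)\ge\dfrac{1-c}4\ge\dfrac3{16}$.*

The upper bound is attained by minimizing the empirical imbalance, which needs no knowledge of $c$. The second bound uses only smooth models whose $M$ is constant in both tails. Thus the threshold remains after the IV theorem is repaired by assuming that $M$ has limits.

## 7 Concluding Remarks

With three or more treatments, a lower bound $c$ on the variability determinant guarantees counterfactual identifiability exactly when $c>1/4$ (§5). The same number separates root-$N$ learning from the impossibility of uniformly consistent learning (§6). The threshold is exact as a guarantee over all models, and individual models below it may still be identifiable. The best stability constant, the optimal dependence of $R_N$ on $n$, and fast minimization of the empirical imbalance remain open here.

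## References

- Braun, M., Daoud, A., and Peña, J. M. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.
- Canay, I. A., Santos, A., and Shaikh, A. M. On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81(6), 2013.
- Chernozhukov, V. and Hansen, C. An IV model of quantile treatment effects. *Econometrica*, 73(1), 2005.
- Chernozhukov, V. and Hansen, C. Quantile models with endogeneity. *Annual Review of Economics*, 5, 2013.
- Feng, Q., Vuong, Q., and Xu, H. Estimation of heterogeneous individual treatment effects with endogenous treatments. *Journal of the American Statistical Association*, 115, 2020.
- Fusejima, K. Identification of multi-valued treatment effects with unobserved heterogeneity. arXiv:2010.04385, version of 2022.
- Gale, D. and Nikaido, H. The Jacobian matrix and global univalence of mappings. *Mathematische Annalen*, 159, 1965.
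- Kono, H. Identification and estimation in a nonseparable instrumental variable model with multivariate outcomes. arXiv:2401.11422, version of 2026.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Mond, D., Smith, J., and van Straten, D. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proceedings of the Royal Society A*, 459, 2003.
- Nasr-Esfahany, A., Alizadeh, M., and Shah, D. Counterfactual identifiability of bijective causal models. *ICML*, 2023. arXiv:2302.02228.
- Pearl, J. *Causality*, 2nd edition. Cambridge University Press, 2009.
- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Vuong, Q. and Xu, H. Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics*, 8(2), 2017.

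## A Proofs

### A.1 Lemmas

For $P,Q\in\mathbb R^3$, write $\Delta(P,Q)=\det[P,Q,\mathbf 1]$.

**Lemma A.1.** *Let $\rho$ be a smooth positive density. Let $H:\mathbb R\to[0,\infty)^3$ be smooth, with $H(u)+H(u+1)\le\rho(u)\mathbf 1$. For every $n\ge3$, there are two smooth models with noise density $\rho$, mechanisms $f^\pm$ and the same $P_{I,X,V}$, such that*
$$|\det M^\pm(u)|=|\Delta(H(u),H(u+1))|\,/\,\rho(u)^2.$$

*Proof.* First let $n=3$. The matrix $M^+$ in (2) is stochastic. Obtain $M^-$ by exchanging its first and third columns. In each model, draw a uniform $I$ and an independent $U\sim\rho$, draw $X$ from row $I$ of $M^\pm(U)$, and set $V=U\pm\theta_X$.

Given $I=i$, the density of $(X,V)$ is $\rho(v\mp\theta_x)M^\pm_{ix}(v\mp\theta_x)$. For either sign, this equals $H_i(v+\frac12)$ when $x\in\{1,3\}$, and $\rho(v)-H_i(v)-H_i(v+1)$ when $x=2$. Adding the outer columns of (2) to the middle column gives the determinant formula.

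For $n>3$, append an identity block to both matrices. In an arm $i>3$, both models have $X=i$ and $V=U$. The determinants do not change. ∎

**Lemma A.2.** *Let $n\ge2$, and let $\Omega$ be the set of $n\times n$ stochastic matrices with $|\det M|>1/4$.*

1. *If $M$ is aligned, then $0<\det M\le\det M[S]$ for every nonempty $S\subseteq[n]$.*
2. *If a connected subset of $\Omega$ contains an aligned matrix, all its members are aligned.*
3. *Every $M\in\Omega$ is aligned after a permutation of its rows.*

*Proof.* (1) Let $w$ be a nonconstant vector with a maximum at $i$ and a minimum at $j$. Then $(Mw)_i\ge M_{ii}w_i+(1-M_{ii})w_j$ and $(Mw)_j\le M_{jj}w_j+(1-M_{jj})w_i$. Hence
$$(Mw)_i-(Mw)_j\ge(M_{ii}+M_{jj}-1)(w_i-w_j)>0. \tag{3}$$
Since also $M\mathbf 1=\mathbf 1$, the matrix $M$ is invertible. The aligned matrices form a convex set containing the identity, so $\det M>0$.

Fix $k$ and take $w=M^{-1}e_k$, which is nonconstant. By (3), its maximum is at $k$. Cramer's rule gives
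$$1=(Mw)_k\le w_k=\frac{\det M[[n]\setminus\{k\}]}{\det M}.$$
Thus replacing row $k$ by $e_k^\top$ does not decrease the determinant. It also preserves alignment. Doing this for every $k\notin S$ produces a matrix with determinant $\det M[S]$.

(2) By part 1 and continuity, every limit of aligned matrices satisfies $0\le\det M\le M_{ii}M_{jj}$ for all $i\ne j$. If the limit is not aligned, some pair has $M_{ii}+M_{jj}=1$, so $|\det M|\le1/4$. The aligned members of $\Omega$ therefore form a relatively closed set. This set is also relatively open.

(3) Exchange two rows if necessary, so that $\det M>1/4$. The determinant is linear in the first row, which is a convex combination of unit vectors. We can therefore move that row along a segment to some unit vector without decreasing the determinant. Repeat for the other rows.

This path stays in $\Omega$ and ends at an invertible stochastic matrix with entries in $\{0,1\}$, which is a permutation matrix $\Pi$. Multiplying the path on the left by $\Pi^{-1}$ joins $\Pi^{-1}M$ to the identity within $\Omega$. Now apply part 2. ∎

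**Lemma A.3.** *Let $M$ be aligned with $\det M>1/4$, and put $h(x,y,S)=M(x,S)-M(y,S)$. Let $x\in S$ and $y\notin S$. Then:*

1. *$h(x,y,S)>0$.*
2. *$h(x,y,\{x\})+h(x,y,[n]\setminus\{y\})>1/4$.*
3. *If $z\in S\setminus\{x\}$, then $h(x,y,S)+h(z,y,S)>1/3$.*
4. *If $z\notin S\cup\{y\}$, then $h(x,y,S)+h(x,z,S)>1/3$.*

*Proof.* (1) We have $h(x,y,S)\ge M_{xx}-(1-M_{yy})>0$.

(2) The two terms are $M_{xx}-M_{yx}$ and $M_{yy}-M_{xy}$, and both are positive. By Lemma A.2(1), their sum is at least
$$M_{yy}(M_{xx}-M_{yx})+M_{yx}(M_{yy}-M_{xy})=\det M[\{x,y\}]>\tfrac14.$$

(3) Put $b=1-M_{yy}$, $\alpha=M_{xx}-b>0$, $\beta=M_{zz}-b>0$ and $\eta=\alpha+\beta+M_{xz}+M_{zx}$. The sum in question is at least $\eta$. Also $M_{yx},M_{yz}\le b$ and $M_{xy},M_{zy}\le1-b$. Dropping the three negative terms of a $3\times3$ determinant gives
$$
\begin{aligned}
\tfrac14<\det M[\{x,y,z\}]
&\le M_{xx}M_{zz}M_{yy}+M_{xz}M_{zy}M_{yx}+M_{xy}M_{yz}M_{zx}\\
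&\le(1-b)\big((b+\alpha)(b+\beta)+b(M_{xz}+M_{zx})\big)\\
&=(1-b)(b^2+b\eta+\alpha\beta)\\
&\le(1-b)(b+\eta/2)^2\ \le\ \tfrac4{27}(1+\eta/2)^3 .
\end{aligned}
$$
The last two steps use the AM–GM inequality. Since $\frac4{27}(\frac76)^3=\frac{343}{1458}<\frac14$, we get $\eta>1/3$.

(4) Apply part 3 to the complement of $S$, using $h(x,y,S)=h(y,x,[n]\setminus S)$. ∎

### A.2 Theorem 5.1

In this proof, the unit vectors $e_k\in\mathbb R^3$ are indexed modulo 3. Thus $\Delta(e_k,e_{k+1})=1$ and $\Delta(e_k,e_{k+2})=-1$.

Call a pair of nonnegative vectors $(P,Q)$ *admissible* if $\Delta(P,Q)>0$ and $c\|P+Q\|_\infty^2\le\Delta(P,Q)$. We use two kinds of admissible pairs:

- **(a)** $(\alpha e_j,\beta e_{j+1})$ with $\alpha,\beta>0$ and $\alpha/\beta\in[c,1/c]$. Here $c\max(\alpha,\beta)^2\le\alpha\beta=\Delta$.
- **(b)** $P,Q\in[0,a]^3$ with $\Delta(P,Q)=a^2>0$. Here $c(2a)^2\le a^2$ because $c\le1/4$.

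We build a smooth, decaying curve $H$ for which every pair $(H(u),H(u+1))$ is admissible.

**Step 1: a local move.** Put $a_k=c^{|k|}$ for $k\in\mathbb Z$. Let $\Sigma_k$ be the sequence $(P_j)_{j\in\mathbb Z}$ with
$$
P_j=\begin{cases}
a_{j+1}e_{j+1},& j\le k-1,\\
a_k(e_k+e_{k+1}),& j=k,\\
a_ke_{k+1},& j=k+1,\\
a_{j-2}e_j,& j\ge k+2.
\end{cases}
$$
We deform $\Sigma_k$ into $\Sigma_{k+1}$, changing only $P_k,P_{k+1},P_{k+2}$ and keeping all consecutive pairs admissible.

First take
$$(P_{k-1},P_k,P_{k+1},P_{k+2})=a_k\,\big(e_k,\ \lambda e_k+e_{k+1},\ e_{k+1}+\mu e_{k+2},\ e_{k+2}\big),$$
and move $(\lambda,\mu)$ along segments from $(1,0)$ to $(1,1)$ to $(0,1)$. The three consecutive values of $\Delta/a_k^2$ are $1$, $\lambda+\mu-\lambda\mu$ and $1$. The middle value equals $1$ on this path, so these pairs are of kind (b). All other pairs are of kind (a).

Next take
$$(P_k,P_{k+1},P_{k+2})=a\,\big(e_{k+1},\ e_{k+1}+e_{k+2},\ e_{k+2}\big),$$
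and move $a$ from $a_k$ to $a_{k+1}$. The two inner pairs are of kind (b). The adjacent pairs are $(a_ke_k,\,ae_{k+1})$ and $(ae_{k+2},\,a_{k+1}e_{k+3})$, which are of kind (a). The result is $\Sigma_{k+1}$.

**Step 2: the curve.** Choose strictly increasing times $(\tau_k)_{k\in\mathbb Z}$ with limits $0$ and $1/2$. Perform the deformation from $\Sigma_k$ to $\Sigma_{k+1}$ during $[\tau_k,\tau_{k+1}]$. Parametrize each segment smoothly, so that it is constant near its ends.

This defines $P_j(t)$ for $0<t<1/2$. It equals $a_{j-2}e_j$ for $t\le\tau_{j-2}$, and $a_{j+1}e_{j+1}$ for $t\ge\tau_{j+1}$. Each $P_j$ undergoes only finitely many moves, so it extends smoothly to $[0,1/2]$.

On $[1/2,1]$, set
$$P_j(t)=\big((1-\chi(t))a_{j+1}+\chi(t)a_{j-1}\big)e_{j+1},$$
where $\chi$ is smooth, takes values in $[0,1]$, equals $0$ near $1/2$ and equals $1$ near $1$. Consecutive pairs are of kind (a) on this interval and at $t=0$.

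Now $P_j(1)=a_{j-1}e_{j+1}=P_{j+1}(0)$, and each $P_j$ is constant near both ends. Hence
$$H_0(j+t)=P_j(t),\qquad j\in\mathbb Z,\ t\in[0,1],$$
defines a smooth curve. Every pair $(H_0(u),H_0(u+1))$ is admissible, and $\|H_0(u)\|=O(c^{|u|})$.

**Step 3: the density.** Put $\rho_0(u)=\sqrt{\Delta(H_0(u),H_0(u+1))/c}$. This function is smooth, positive and $O(c^{|u|})$. Let $\psi$ be smooth, positive and 1-periodic, scaled so that $\int\psi\rho_0=1$. Set $H=\psi H_0$ and $\rho=\psi\rho_0$.

Admissibility and periodicity give
$$H(u)+H(u+1)\le\rho(u)\mathbf 1,\qquad\Delta(H(u),H(u+1))=c\,\rho(u)^2.$$
Lemma A.1 now proves parts 1 and 2.

**Step 4: the disagreement.** At integers, $\rho_0(j)=c^{|j-3/2|-1/2}$. Thus $\rho_0(1)=\rho_0(2)=1$ and $\sum_j\rho_0(j)=2/(1-c)$. The function $t\mapsto\sum_j\rho_0(j+t)$ is continuous. As the mass of $\psi$ concentrates at the integers,
$$F(\tfrac52)-F(\tfrac12)=\frac{\int_{-1/2}^{1/2}\psi(t)\big(\rho_0(1+t)+\rho_0(2+t)\big)\,dt}{\int_{-1/2}^{1/2}\psi(t)\sum_j\rho_0(j+t)\,dt}\longrightarrow1-c.$$
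Fix $\psi$ such that
$$F(\tfrac52)-F(\tfrac12)>1-c-\delta. \tag{4}$$
The two mechanisms give $T^\pm_{1\to3}(2)=2\pm1$. Under $f^+$ we have $F_3(w)=F(w-\frac12)$. The error of $f^-$ on this query is therefore the left side of (4). ∎

### A.3 Proposition 5.2

Let $q_i(u)=\frac13\big(1+\cos\frac{2\pi(u-i)}3\big)$. Then $q(u)+q(u+1)+q(u+2)=\mathbf 1$, $\sum_iq_i=1$ and $\sum_iq_i^2=\frac12$. The matrix $[q(u),q(u+1),q(u+2)]$ is circulant, so
$$\Delta(q(u),q(u+1))=q_1^3+q_2^3+q_3^3-3q_1q_2q_3=\tfrac32\sum_iq_i^2-\tfrac12=\tfrac14.$$
Since $e^{-L}\le\rho(u+1)/\rho(u)\le e^L$, the curve $H=e^{-L}\rho q$ satisfies
$$H(u)+H(u+1)\le\rho(u)\big(q(u)+q(u+1)\big)\le\rho(u)\mathbf 1.$$
Lemma A.1 applies and gives
$$|\det M^\pm(u)|=\frac{e^{-2L}}4\,\frac{\rho(u+1)}{\rho(u)}\ge\frac{e^{-3L}}4.\qquad∎$$

### A.4 Theorem 5.3

By Lemma A.2, we can relabel the arms so that $M(u)$ is aligned, with $\det M(u)>1/4$, for every $u$. Relabeling does not change the imbalance. Fix $\hat f$ and put $\varepsilon=\operatorname{imb}(\hat f)$.

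**Quantile coordinates.** Define
$$A(r)=M(F^{-1}(r)),\qquad s_x(t)=F\big(f^{-1}(x,\hat f(x,t))\big),\qquad\Phi_i(s)=\sum_x\int_0^{s_x}A_{ix}(r)\,dr.$$
Each $s_x$ is a continuous increasing bijection from $\mathbb R$ to $(0,1)$. Since $F(U)$ is uniform and independent of $I$,
$$P(\hat U\le t\mid I=i)=\Phi_i(s(t)).$$
For $v=\hat f(x,t)$, we have $F_y(\hat T_{x\to y}(v))=s_y(t)$ and $F_y(T_{x\to y}(v))=s_x(t)$. Therefore
$$\operatorname{err}(\hat f)=\sup_tD(t),\qquad D(t)=\max_xs_x(t)-\min_xs_x(t).$$

Let $S_t(r)=\{z:s_z(t)>r\}$, and let $h_r$ be the function of Lemma A.3 for the matrix $A(r)$. Since $h_r(x,y,S)=0$ when $S$ is empty or equal to $[n]$, all $x,y,t$ satisfy
$$\int_{\min s(t)}^{\max s(t)}h_r\big(x,y,S_t(r)\big)\,dr=\Phi_x(s(t))-\Phi_y(s(t))\le\varepsilon. \tag{5}$$
If $x$ indexes a largest coordinate and $y$ a smallest one, the integrand is positive by Lemma A.3(1).

**Step 1: the extreme coordinates are isolated.** Let $g^+(t)$ be the gap between the two largest coordinates of $s(t)$, and $g^-(t)$ the gap between the two smallest. We claim that
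$$g^\pm(t)\ge\frac{D(t)-6\varepsilon}4. \tag{6}$$
For $n=2$, both gaps equal $D$. For $n\ge3$, let $x,z,y$ be distinct indices of the largest, second largest and smallest coordinates. Add (5) for the pairs $(x,y)$ and $(z,y)$.

On $(s_y,s_z)$, the summed integrand exceeds $1/3$ by Lemma A.3(3). On $(s_z,s_x)$, its first term is positive and its second is at least $-1$. Hence $2\varepsilon\ge(D-g^+)/3-g^+$, which is (6) for $g^+$.

For $g^-$, let $z$ index the second smallest coordinate, and add (5) for $(x,y)$ and $(x,z)$. The sum exceeds $1/3$ on $(s_z,s_x)$ by Lemma A.3(4), and is at least $-1$ on $(s_y,s_z)$. The same bound follows.

Consequently, on any interval of $t$ where $D(t)>6\varepsilon$, the largest and smallest coordinates are unique. By continuity, their indices do not change on that interval.

**Step 2: comparing two times.** Suppose that $D(t_0)>160\varepsilon$. Let $x$ and $y$ index the largest and smallest coordinates at $t_0$. Let $r_0$ be the second largest value, and put $g=g^+(t_0)$. Then $s_x(t_0)=r_0+g$, and (6) gives $g>38\varepsilon$.

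Choose $t_1\ge t_0$ with $s_y(t_1)=r_0$. For $t\in[t_0,t_1]$, monotonicity gives
$$D(t)\ge s_x(t)-s_y(t)\ge g>6\varepsilon.$$
So $x$ and $y$ still index the extremes at $t_1$. By (6),
$$g^-(t_1)\ge\ell:=\frac{g-6\varepsilon}4>8\varepsilon.$$
Since also $\ell\le g$, every $r\in(r_0,r_0+\ell)$ has
$$S_{t_0}(r)=\{x\},\qquad S_{t_1}(r)=[n]\setminus\{y\}.$$
Add (5) for the pair $(x,y)$ at times $t_0$ and $t_1$. Both integrands are positive, so we may restrict both integrals to $(r_0,r_0+\ell)$. Lemma A.3(2) then gives $2\varepsilon\ge\ell/4>2\varepsilon$, a contradiction.

This proves part 1, including the case $\varepsilon=0$. Part 2 follows because the BGM of any model with the same data has zero imbalance. ∎

**The binary case.** For $n=2$, we have $h_r(1,2,\{1\})=h_r(2,1,\{2\})=\det A(r)$. Under (1), continuity lets us label the arms so that $\det A\ge c$ everywhere. Then (5) gives $cD(t)\le\varepsilon$.

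#### A.4.1 The Jacobian can be singular away from the truth

Take $n=6$ and split $[6]$ into the groups $\{1,2,3\}$ and $\{4,5,6\}$. For each $x$, obtain $M^{(x)}$ from the identity by replacing each row $i$ in the group not containing $x$ with $\frac23e_i^\top+\frac13e_x^\top$. On the segment from the identity to $M^{(x)}$, the determinant is at least $8/27>1/4$.

Let $A$ move continuously along these segments, with $A(r_x)=M^{(x)}$ at six points $r_x$. Theorem 5.3 applies. However, the Jacobian of $\Phi$ at $(r_1,\dots,r_6)$ is
$$\begin{bmatrix}\mathrm{Id}&\frac13\mathbf 1\mathbf 1^\top\\[2pt] \frac13\mathbf 1\mathbf 1^\top&\mathrm{Id}\end{bmatrix},$$
which annihilates $(1,1,1,-1,-1,-1)^\top$.

### A.5 Proposition 5.4

We use $A$, $s$, $\Phi$ and $D$ from Appendix A.4, whose definitions do not need alignment. The stochastic matrices with $|\det M|\ge c$ form a compact set, so their inverses have $\ell_\infty$ operator norm at most some $K$. Put $\eta=1/(4nK)$. Call an interval $[w,r]\subset(0,1)$ *flat* if
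$$\int_w^r|A_{ix}(p)-A_{ix}(r)|\,dp\le\eta\,(r-w)\qquad\text{for all }i,x.$$

**Claim.** *Suppose $\Phi(s)$ has equal coordinates, $r=\max_xs_x$, and every $[s_x,r]$ is flat. Then $s=r\mathbf 1$.*

To see this, put $d=r\mathbf 1-s\ge0$. Since $\Phi(r\mathbf 1)=r\mathbf 1$, there are a scalar $\kappa$ and a matrix $E$ with $|E_{ix}|\le\eta$ such that
$$\kappa\mathbf 1=\Phi(r\mathbf 1)-\Phi(s)=(A(r)+E)d.$$
As $A(r)^{-1}\mathbf 1=\mathbf 1$, it follows that $\|d-\kappa\mathbf 1\|_\infty\le Kn\eta\|d\|_\infty=\|d\|_\infty/4$. Since $\min d=0$, we get $\|d\|_\infty=\max d-\min d\le\|d\|_\infty/2$. Hence $d=0$.

Now let $\operatorname{imb}(\hat f)=0$. The set $\{t:D(t)=0\}$ is closed. It is open by the claim and the continuity of $A$. It remains to show that it is nonempty. Since $\max_xs_x(t)$ takes every value in $(0,1)$, it suffices to find one $r$ such that $[w,r]$ is flat for all $w\in(0,r)$.

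Under condition 1, every sufficiently small $r$ works. Under condition 2, choose $b$ so that the entries of $M$ vary by at most $\eta/2$ on intervals of length $b$. Choose $u$ with $F(u-b)/F(u)\le\eta/2$, and put $r=F(u)$. At most a fraction $\eta/2$ of any $[w,r]$ lies below $F(u-b)$, and the integrand is at most $1$ there. On the rest it is at most $\eta/2$. So $[w,r]$ is flat. ∎

### A.6 Theorem 6.1

**Upper bound.** Let $\widehat{\operatorname{imb}}$ be the imbalance computed from the empirical distribution of each arm. Its values are multiples of $1/N$, and it depends only on the ordering of the recovered noise values in the sample.

Enumerate the piecewise linear monotone BGMs with finitely many pieces and rational parameters. Let $\hat f$ be the first minimizer of $\widehat{\operatorname{imb}}$ in this list. The true noise values are almost surely distinct, so some listed BGM orders them as $f$ does. Hence $\widehat{\operatorname{imb}}(\hat f)\le\widehat{\operatorname{imb}}(f)$ almost surely.

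Let $Z_i$ be the largest difference between empirical and true probabilities in arm $i$, over the sets $\{(x,v):v\le w_x\}$ with $w\in\mathbb R^n$. This class has VC dimension at most $n$, because two points with the same $x$ cannot be shattered. We use two standard facts:

- For a class of VC dimension at most $n$, $\mathbb EZ_i\le C_0\sqrt{n/N}$ with an absolute constant $C_0$ (Vershynin, 2018, Thm. 8.3.23).
- Since one sample changes $Z_i$ by at most $1/N$, we have $\mathbb Ee^{\lambda(Z_i-\mathbb EZ_i)}\le e^{\lambda^2/(8N)}$ for all $\lambda$ (McDiarmid, 1989).

Thus $Z=\max_iZ_i$ satisfies $\mathbb EZ\le C_0\sqrt{n/N}+\sqrt{\log n/(2N)}$. Because $\operatorname{imb}(f)=0$,
$$\operatorname{imb}(\hat f)\le\widehat{\operatorname{imb}}(\hat f)+2Z\le\widehat{\operatorname{imb}}(f)+2Z\le4Z.$$
Theorem 5.3 gives $\mathbb E\operatorname{err}(\hat f)\le640\,\mathbb EZ\le C\sqrt{n/N}$.

**A two-point bound.** Let two models have sample laws $Q^+$ and $Q^-$. Suppose an estimator has error at least $m$ under the first model on an event $B$, and at least $m$ under the second on $B^c$. Then its larger expected error is at least
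$$\tfrac m2\big(Q^+(B)+Q^-(B^c)\big)\ge\tfrac m2\big(1-\operatorname{TV}(Q^+,Q^-)\big). \tag{7}$$

**Lower bound for $c>1/4$.** Take $M=\mathrm{Id}$ and standard Gaussian noise. Let $f(1,u)=u\pm b$ with $b=1/(2\sqrt N)$, and let $f(x,u)=u$ for $x\ne1$. Both models lie in $\mathbb M_n(c)$.

The Kullback–Leibler divergence between the sample laws is $2Nb^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $T_{2\to1}(0)=\pm b$, we may take $B=\{\hat T_{2\to1}(0)\le0\}$ and $m=P(0<U<b)\ge b/3$. Then (7) gives $R_N(c)\ge1/(24\sqrt N)$.

**Lower bound for $c\le1/4$.** Take the two models of Theorem 5.1. By (4), some $v\in\{1,2\}$ satisfies
$$m:=F(v+\tfrac12)-F(v-\tfrac12)>\frac{1-c-\delta}2.$$
Let $\phi:\mathbb R\to\mathbb R$ be smooth, equal to the identity on $[-K,K]$, and constant on each of $(-\infty,-K-1]$ and $[K+1,\infty)$. Replace $M^\pm$ by $M^\pm\circ\phi$, keeping $F$ and $f^\pm$.

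The new models are smooth and have $|\det M|=c$. They are identifiable by Proposition 5.4(1), so they lie in $\mathbb M_n(c)$. Each differs from its original only when $|U|>K$, and the originals produce the same data. Hence
$$\operatorname{TV}(Q^+,Q^-)\le2nN\,P(|U|>K).$$

In these models, $T^\pm_{1\to3}(v)=v\pm1$ and $F_3^\pm(w)=F(w\mp\frac12)$. On $B=\{\hat T_{1\to3}(v)\le v\}$, the error under $f^+$ is therefore at least $m$. On $B^c$, the error under $f^-$ is at least $m$. Apply (7), let $K\to\infty$, and then let $\delta\to0$. This gives $R_N(c)\ge(1-c)/4$. ∎
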